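# A Short Proof of the Convergence Time Bound for Unbiased Quantized Consensus Over Connected Static and Dynamic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the expected convergence time of unbiased quantized consensus over a sequence of connected undirected graphs, fixed in advance, each with $n$ nodes, at most $m_{\max}$ edges and diameter at most $D_{\max}$. For a fixed range of initial opinions, and under a condition on the degrees, Etesami and Başar bounded this time by $O(n^2m_{\max}D_{\max}\ln^2 n)$. We give an elementary proof, about one page long, of the stronger bound $2(L-l)\lceil 2nm_{\max}D_{\max}\ln n\rceil$, where $L-l$ is the initial range. No degree condition is needed. For a connected static network, we also show that the maximum expected meeting time of two walkers is at most $5/4$ times the maximum hitting time of one walker, and that the matching lower bound stated by Etesami and Başar does not hold in general.

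## I. Introduction

Agents that share indivisible tasks, or store measurements with finite precision, must often average their values while keeping them integral. In the quantized consensus dynamics of Kashyap, Başar and Srikant [1], a random edge is selected at each step, and one unit passes from its larger endpoint to its smaller one. The dynamics are called *unbiased* when all edges are equally likely. The question is how long it takes until all values are within one unit of each other.

Zhu and Martínez [2] and Shang, Cuff, Hui and Kulkarni [3] obtained polynomial bounds for other ways of selecting the edge. The unbiased case was studied by Etesami and Başar [4]. Their main theorem for dynamic networks [4, Theorem 4] concerns a predetermined sequence of connected graphs, in each of which the degrees of two adjacent nodes sum to at most the number of edges. It bounds the expected convergence time by $O(n^2m_{\max}D_{\max}\ln^2 n)$, with the initial range treated as a constant.

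The proof in [4] replaces two correlated walkers by a "virtual" process, as in [3]. It estimates one end of the spectrum through effective resistances, hitting times and the random target lemma, and the other through bounds on the largest Laplacian eigenvalue. A coupling then leads back to the original walkers. The simplest later argument that we know is that of Başar, Etesami and Olshevsky [5], for Metropolis rates. It still needs the virtual process, the coupling, a hidden-vertex potential, a hitting time estimate and a separate bound on the smallest eigenvalue.

In this paper we prove the theorem of [4] without any of these tools. The original two walkers, stopped when they meet, already have a symmetric nonnegative transition matrix. Its quadratic form can be estimated one edge at a time, after which the Cauchy–Schwarz inequality along a shortest path bounds its norm. The resulting bound (Theorem 2) is smaller than that of [4] by a factor of order $n\ln n$, and holds for every predetermined sequence of connected graphs. (The bound of [4] is quoted in [5] with $n$ in place of $n^2$. Theorem 2 implies that form as well.)

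Several ingredients come from earlier work. Measuring progress by the range, tracing the extreme opinions backward, and multiplying the norms of symmetric substochastic matrices all appear in [5]. For the last technique, see also Oliveira [6] and Shimizu and Shiraga [7]. Draief and Vojnović [8] studied binary interval consensus through the Euclidean norm of one-node probabilities and the quadratic form of an absorbed walk. The path estimate is classical; see Diaconis and Stroock [9]. Our contribution is the direct estimate for the original walkers in Lemma 2 and the short proof that it allows.

We also examine the static statement $\frac12H_{\mathcal Z}\le \bar T(\mathcal G)\le H_{\mathcal Z}\le 2nmD$ of [4, Theorem 3]. It compares the maximum expected meeting time $\bar T(\mathcal G)$ with the maximum hitting time $H_{\mathcal Z}$ on a connected graph with $m$ edges and diameter $D$. Its first inequality is false, even with $\frac12$ replaced by any other positive constant. We prove the whole statement when hitting times are symmetric, and we prove $\bar T(\mathcal G)\le\frac54H_{\mathcal Z}\le\frac54nmD$ for every connected graph. We do not settle whether $\bar T(\mathcal G)\le H_{\mathcal Z}$ always holds. Theorem 2 does not depend on these comparisons.

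Section II describes the dynamics and relates them to two walkers. Section III treats a fixed network, Section IV proves the main theorem, and Section V concludes. The complete proof of the main theorem consists of Lemma 1, Lemma 2 and the argument in Section IV. The two appendices contain the comparisons with hitting times.

**Notations.** Graphs are simple and undirected, with node set $V=\{1,\dots,n\}$ and $n\ge2$. The adjacency matrix is $\mathcal A$ and the Laplacian is $\mathcal L$. For an edge $e$, the permutation $\sigma_e$ exchanges the endpoints of $e$ and fixes all other nodes. It acts coordinatewise on $\Omega=\{(i,j)\in V\times V:i\ne j\}$. Functions on finite sets are column vectors, inequalities between them are entrywise, and $\mathbf 1$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

## II. Unbiased Quantized Consensus

### A. Model

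- A sequence of connected graphs $\mathcal G(t)=(V,\mathcal E(t))$, $t=0,1,\dots$, is fixed in advance. The graph $\mathcal G(t)$ has $m_t$ edges and diameter $D_t$. We set $m_{\max}=\max_t m_t$ and $D_{\max}=\max_t D_t$.
- Agent $i$ starts with an integer opinion $x_i(0)$. The largest initial opinion is $L$ and the smallest is $l$.
- At time $t$, an edge $e_t\in\mathcal E(t)$ is selected uniformly and independently of the past. If the opinions at its endpoints differ, the larger decreases by one and the smaller increases by one. Nothing else changes, and the new profile is $x(t+1)$.

### B. Range and convergence time

Define the range and the convergence time by
$$r(t)=\max_i x_i(t)-\min_i x_i(t),\qquad T=\min\{t\ge 0:r(t)\le1\}.$$
The sum of the opinions is conserved, so $T$ is the first time at which every opinion is the floor or the ceiling of the initial average.

We use only the following property of the update rule.

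> **(P)** If the two opinions on the selected edge differ by at most one, they are exchanged. Otherwise, both new opinions lie strictly between the old ones.

In particular, all opinions stay in $[l,L]$, and $r(t)$ never increases.

### C. Random walk interpretation

Place two walkers on distinct nodes. A walker crosses the selected edge whenever it stands at one of its endpoints, and the walkers *meet* when the selected edge joins them. This is the "original process" of [4]. Before the meeting, its transitions are given by the following matrix.

**Definition 1.** For a graph $\mathcal G=(V,\mathcal E)$ with $m$ edges, let $K$ be the matrix indexed by $\Omega$ such that
$$(Kf)(i,j)=\frac1m\sum_{e\in\mathcal E,\ e\ne\{i,j\}}f(\sigma_ei,\sigma_ej).\tag{1}$$
We write $K_t$ for the matrix associated with $\mathcal G(t)$.

This matrix also controls the positions of the extreme opinions, whatever the other opinions are.

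**Lemma 1.** *Suppose that $L-l\ge2$, and let $p_t(i,j)=\mathbb P\big(x_i(t)=L,\ x_j(t)=l\big)$ for $(i,j)\in\Omega$. Then $p_{t+1}\le K_tp_t$.*

*Proof.* Suppose that $e_t=e$, $x_i(t+1)=L$ and $x_j(t+1)=l$. By (P), an endpoint of $e$ can hold $L$ or $l$ after the update only if the update was an exchange. Nodes outside $e$ keep their opinions. Hence $x_{\sigma_ei}(t)=L$ and $x_{\sigma_ej}(t)=l$. Moreover, $e\neq\{i,j\}$, because $L$ and $l$ differ by at least two and are not exchanged. Since $e_t$ is uniform and independent of $x(t)$, summing over $e$ gives the claim. ∎

## III. Results for Static Networks

In this section $\mathcal G=(V,\mathcal E)$ is a connected graph with $m$ edges and diameter $D$. We first show that $K$ is a strict contraction. The idea is to hold the second walker at a node $j$, so that a function on $\Omega$ becomes a function on $V$ that vanishes at $j$. For any $h:V\to\mathbb R$ with $h(j)=0$, the Cauchy–Schwarz inequality along a shortest path from $i$ to $j$ gives
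$$h(i)^2\le D\sum_{\{u,v\}\in\mathcal E}\big(h(u)-h(v)\big)^2 .\tag{2}$$

**Lemma 2.** $\displaystyle \|K\|\le1-\frac1{nmD}$.

*Proof.* For an edge $e=\{u,v\}$, the map $\sigma_e$ is an involution of $\Omega_e=\Omega\setminus\{(u,v),(v,u)\}$. Hence $K$ is symmetric. Its entries are nonnegative, so $|f^TKf|\le|f|^TK|f|$, and therefore $\|K\|=\max_{\|f\|=1}f^TKf$.

Let $f:\Omega\to\mathbb R$, and extend it by $f(j,j)=0$. For each edge $e=\{u,v\}$,
$$
\begin{aligned}
\|f\|^2-\sum_{\omega\in\Omega_e}f(\omega)f(\sigma_e\omega)
&=f(u,v)^2+f(v,u)^2+\frac12\sum_{\omega\in\Omega_e}\big(f(\omega)-f(\sigma_e\omega)\big)^2\\
&\ge\sum_{j\in V}\big(f(u,j)-f(v,j)\big)^2 .
\end{aligned}\tag{3}
$$
In the last sum, the terms $j=v$ and $j=u$ are $f(u,v)^2$ and $f(v,u)^2$. Each remaining term comes from the two pairs $\omega=(u,j)$ and $\omega=(v,j)$.

Now average (3) over the edges. Then apply (2) to $h=f(\cdot,j)$, averaged over $i\in V$. This gives
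$$\|f\|^2-f^TKf\ \ge\ \frac1m\sum_{j\in V}\sum_{\{u,v\}\in\mathcal E}\big(f(u,j)-f(v,j)\big)^2\ \ge\ \frac{\|f\|^2}{nmD}.\qquad ∎$$

Lemma 2 is all that Section IV needs. Before going on, we state the comparison between meeting and hitting times.

Let $M(i,j)$ be the expected meeting time of the two walkers started at $(i,j)\in\Omega$, and let $\bar T(\mathcal G)=\max_{i\ne j} M(i,j)$. A single walker follows the chain $\mathcal Z$ with transition matrix $I-\mathcal L/m$. Let $H(i,j)$ be its expected hitting time from $i$ to $j$, and let $H_{\mathcal Z}=\max_{i,j}H(i,j)$.

**Theorem 1.** *Let $\mathcal G$ be connected.*

*(a) We have $\bar T(\mathcal G)\le\frac54H_{\mathcal Z}$ and $H_{\mathcal Z}\le nmD$.*

*(b) If $H(i,j)=H(j,i)$ for all $i,j$, then $\frac12H_{\mathcal Z}\le\bar T(\mathcal G)\le H_{\mathcal Z}$.*

*(c) If $n\ge4$ and $\mathcal G$ is a clique on $n-1$ nodes with one leaf attached, then $\bar T(\mathcal G)\le\frac3{n-1}H_{\mathcal Z}$.*

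*Proof.* Parts (a) and (b) are proved in Appendix I, and part (c) in Appendix II. ∎

**Remark 1.** For $n\ge8$, part (c) contradicts the lower bound in [4, Theorem 3]. The proof there infers symmetry of the hitting times from symmetry of the transition matrix. In the graph of part (c), however, the two hitting times between the leaf and its neighbor are $m$ and $(n-1)m$.

## IV. Convergence Time over Time-Varying Networks

The norm in Lemma 2 is the same for every graph, so the contraction factors multiply when the graph changes. We use this to show that each sufficiently long block of steps reduces the range with probability at least $\frac12$, and then count the blocks.

**Theorem 2.** *For every sequence of connected graphs fixed in advance, and every integer initial profile with maximum $L$ and minimum $l$, the convergence time of unbiased quantized consensus satisfies*
$$\mathbb E[T]\le 2(L-l)\big\lceil 2\,n\,m_{\max}D_{\max}\ln n\big\rceil .$$

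*Proof.* We may assume that $L-l\ge2$, since otherwise $T=0$. Let $N=nm_{\max}D_{\max}$ and $B=\lceil2N\ln n\rceil$.

The vector $p_0$ is the indicator of a product of two disjoint subsets of $V$, so $\|p_0\|\le n/2$. Since $0\le p_{t+1}\le K_tp_t$ by Lemma 1, Lemma 2 gives $\|p_{t+1}\|\le e^{-1/N}\|p_t\|$. If $r(B)=r(0)$, then both $L$ and $l$ are still present at time $B$. As $|\Omega|\le n^2$, we obtain
$$\mathbb P\big(r(B)=r(0)\big)\le\sum_{\omega\in\Omega}p_B(\omega)\le n\|p_B\|\le\frac{n^2}{2}e^{-B/N}\le\frac12 .\tag{4}$$

On the event $\{T>kB\}$, we can condition on $x(kB)$ and apply (4) to this profile and the sequence $\mathcal G(kB),\mathcal G(kB+1),\dots$. The range is an integer and never increases, so
$$\mathbb E\big[r(kB)-r((k+1)B)\big]\ge\tfrac12\,\mathbb P(T>kB),\qquad k=0,1,\dots$$
The left sides sum to at most $L-l$. Therefore
$$\mathbb E[T]\le B\sum_{k\ge0}\mathbb P(T>kB)\le2(L-l)B.\qquad ∎$$

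**Remark 2.** For a fixed initial range, the bound is $O(nm_{\max}D_{\max}\ln n)$. It implies [4, Theorem 4] and also covers the star and double-star graphs excluded there. For a constant sequence of graphs it gives the static bound $O(nmD\ln n)$ of [4, Remark 2]. Linear growth in $L-l$ cannot be avoided, since one step reduces the range by at most two.

## V. Conclusion

We have shown that unbiased quantized consensus converges in $O\big((L-l)\,nm_{\max}D_{\max}\ln n\big)$ expected steps on any predetermined sequence of connected graphs. The proof uses one linear inequality for the positions of the extreme opinions and one estimate of a quadratic form. On a connected static graph, the maximum meeting time is at most $\frac54$ times the maximum hitting time, and it can be smaller by a factor of order $n$. Whether $\frac54$ can be replaced by $1$ for all connected graphs is left open.

## Appendix I. Comparison of Meeting and Hitting Times

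The probability that walkers started at $(i,j)$ have not met after $t$ steps is $(K^t\mathbf 1)(i,j)$. By Lemma 2, the series $\sum_{t\ge0}K^t$ converges to $(I-K)^{-1}$. This matrix is therefore nonnegative, and $M=(I-K)^{-1}\mathbf 1$. Consequently, for $F:\Omega\to\mathbb R$,
$$(I-K)F\ge\mathbf 1\ \Rightarrow\ M\le F,\qquad (I-K)F\le\mathbf 1\ \Rightarrow\ M\ge F.\tag{5}$$
Up to scaling and an additive constant, the function $F$ used below is the potential of Coppersmith, Tetali and Winkler [10]; see also [11, Chapter 14]. In [3]–[5] it is applied to the virtual process. Here we apply it to the original one.

*Proof of Theorem 1(a) and (b).* Let $\Gamma=mn\mathcal L^+$, where $\mathcal L^+$ is the pseudoinverse of the Laplacian. Then $\Gamma$ is symmetric and positive semidefinite, with $\Gamma\mathbf 1=0$ and $\mathcal L\Gamma=\Gamma\mathcal L=mnI-m\mathbf 1\mathbf 1^T$.

By conditioning on the first step, $h=H(\cdot,j)$ is the unique solution of
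$$h(j)=0,\qquad(\mathcal Lh)(i)=m\quad(i\ne j).\tag{6}$$
It follows that
$$H(i,j)=\Gamma_{jj}-\Gamma_{ij},\qquad \Gamma_{jj}=\frac1n\sum_iH(i,j)\le H_{\mathcal Z}.\tag{7}$$

For any $n\times n$ matrix $F$, restricted to $\Omega$, equation (1) gives
$$
\begin{aligned}
m\big((I-K)F\big)(i,j)&=\mathcal A_{ij}F_{ij}+\sum_{u\ne j}\mathcal A_{iu}(F_{ij}-F_{uj})+\sum_{v\ne i}\mathcal A_{jv}(F_{ij}-F_{iv})\\
&=(\mathcal LF+F\mathcal L)_{ij}+\mathcal A_{ij}(F_{ii}+F_{jj}-F_{ij}).
\end{aligned}\tag{8}
$$
Taking $F_{ij}=c-\frac12\Gamma_{ij}$ for a constant $c$, we obtain
$$\big((I-K)F\big)(i,j)=1+\frac{\mathcal A_{ij}}m\Big(c-\frac{\Gamma_{ii}+H(i,j)}2\Big).\tag{9}$$

For (a), choose $c=H_{\mathcal Z}$. By (7), the right side of (9) is at least one, so (5) gives $M(i,j)\le H_{\mathcal Z}-\frac12\Gamma_{ij}$. Positive semidefiniteness gives $\Gamma_{ii}+\Gamma_{jj}+2\Gamma_{ij}\ge0$, and hence
$$-4\Gamma_{ij}\le\Gamma_{ii}+\Gamma_{jj}-2\Gamma_{ij}=H(i,j)+H(j,i)\le2H_{\mathcal Z}.$$
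Thus $M(i,j)\le\frac54H_{\mathcal Z}$. Next, choose $j$ so that $h=H(\cdot,j)$ attains the value $H_{\mathcal Z}$. By (2) and (6),
$$H_{\mathcal Z}^2\le D\,h^T\mathcal Lh=mD\sum_ih(i)\le nmD\,H_{\mathcal Z},$$
which proves $H_{\mathcal Z}\le nmD$.

For (b), equation (7) shows that $H$ is symmetric exactly when all $\Gamma_{ii}$ have a common value $\gamma$. The choice $c=\gamma/2$ makes (9) at most one, and the choice $c=(\gamma+H_{\mathcal Z})/2$ makes it at least one. By (5),
$$\tfrac12H(i,j)\le M(i,j)\le\tfrac12\big(H(i,j)+H_{\mathcal Z}\big).$$
Maximizing over $(i,j)$ completes the proof. ∎

**Remark 3.** Theorem 1 of [4] states that the virtual process has expected meeting time $\frac12[H(i,j)+H(j,w)-H(w,j)]$ for a certain node $w$. On graphs where that process is defined, this holds for all $i,j$ exactly when $H$ is symmetric. Indeed, the case $i=j$ and (7) force $\Gamma_{jj}=\Gamma_{ww}$ for every $j$. Conversely, before the meeting the virtual process has transition matrix $K'=K-\operatorname{diag}(\mathcal A_{ij}/m)_{(i,j)\in\Omega}$, with $0\le K'\le K$. If $H$ is symmetric, then (9) with $c=\gamma/2$ reads $(I-K')\frac12H=\mathbf 1$, so the expected meeting time is $\frac12H$.

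## Appendix II. A Static Network with a Small Meeting Time

*Proof of Theorem 1(c).* Let $a$ be the leaf and $b$ its neighbor. Define $F(i,j)=3m$ if $a\in\{i,j\}$, and $F(i,j)=2m$ otherwise. For distinct nodes $u,v\notin\{a,b\}$, the first line of (8) gives the following values.

| $\{i,j\}$ | $\{u,v\}$ | $\{b,u\}$ | $\{a,u\}$ | $\{a,b\}$ |
|---|---|---|---|---|
| $\big((I-K)F\big)(i,j)$ | $2$ | $1$ | $1$ | $3$ |

By (5), $\bar T(\mathcal G)\le3m$.

Now let $h=H(\cdot,a)$. By (6), the vector $\mathcal Lh$ equals $m$ at each of the $n-1$ clique nodes, and it equals $-H(b,a)$ at $a$. Its entries sum to zero, so $H_{\mathcal Z}\ge H(b,a)=(n-1)m$. Therefore $\bar T(\mathcal G)\le\frac{3}{n-1}H_{\mathcal Z}$. ∎
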